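# Detection of Planted Pseudo-cliques in Dense Random Dot Product Graphs: Łojasiewicz Exponents and the √n Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudo-clique is planted in a random dot product graph (RDPG) by giving some vertices an extra latent coordinate. The guarantees of Qi and Lyzinski for localizing it by embedding methods need more than $\sqrt n$ planted vertices and clean network data. We show that the appropriate benchmark depends on the geometry of the latent support. Consider a dense RDPG with i.i.d. latent positions, whose law has semialgebraic support and gives polynomial mass to small balls, and a nontrivial pseudo-clique on about $n^a$ random vertices. Let $\theta$ be the largest $t\le 1/2$ such that $\sqrt{(1-\|x\|^2)(1-\|y\|^2)}=O(\langle x,y\rangle^t)$ on the support. For $\theta<a<1$, a polynomial-time algorithm detects the pseudo-clique from one graph and recovers every planted vertex whose extra coordinate is not polynomially small. For $a<\theta$, no polynomial of degree $o(\log^2 n)$ separates the two hypotheses, even when the latent positions are revealed. Every rational number in $[0,1/2]$ occurs as $\theta$, and $\theta=0$ in the Dirichlet models simulated by Qi and Lyzinski. We prove both bounds for Hölder latent position graphs under the same mass condition. There, the exponent for a true clique is $0$ if the kernel has a zero and $1/2$ otherwise.

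## 1 Introduction

Finding a small, unusually dense group of vertices is a basic task in network analysis. Its standard benchmark comes from the Erdős–Rényi model, where spectral methods find planted cliques of size $\Omega(\sqrt n)$ [1] and size $n^{1/2-\epsilon}$ is believed to be out of reach in polynomial time. The networks studied in statistical inference are heterogeneous, and are often modeled as Random Dot Product Graphs (RDPGs) [2, 3].

Qi and Lyzinski [4] plant a *pseudo-clique* in an RDPG by appending a coordinate that brings each planted latent position to unit length. They show that the adjacency spectral embedding in the original dimension, and the graph encoder embedding, barely react even to some pseudo-cliques much larger than $\sqrt n$. Given clean network data, both embeddings can localize pseudo-cliques that exceed $\sqrt n$ by logarithmic factors. This leaves two questions. How small a pseudo-clique can an efficient method detect? Does clean data change the answer?

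We answer both at the level of exponents, with hardness measured by low-degree polynomials. Throughout, the latent positions are i.i.d. from a fixed law that gives polynomial mass to small balls, and the planted set is random. For semialgebraic support $\Omega$, the threshold size is $n^{\theta}$, where

$$
\theta=\max\Big\{t\in[0,\tfrac12]:\ \sqrt{(1-\|x\|^2)(1-\|y\|^2)}\le K\langle x,y\rangle^{t}\ \text{ on }\Omega^2\text{ for some }K\Big\}. \tag{1}
$$

Above this exponent, one graph and polynomial time suffice (Theorem 1). Below it, polynomials of degree $o(\log^2n)$ fail even with unlimited clean data (Theorem 2).

The exponent depends only on the support, and it can be far below $1/2$. In the simulation models of [4], pseudo-cliques of size $n^a$ can be almost exactly recovered in polynomial time for every $a\in(0,1)$. In a two-block mixed membership model, true cliques of size $n^a$ are efficiently detectable for every $a\in(0,1)$, whereas pseudo-cliques with $a<1/2$ are not, assuming the planted clique conjecture.

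The closest earlier work concerns homogeneous sparse graphs. For a subgraph of size $n^a<\sqrt n$ and density $q_1$ in a background of density $q_0$, both densities polynomially small, the *log-density threshold* is $a=\log q_1/\log q_0$. The algorithm is due to Bhaskara et al. [5] and the matching low-degree bound to Dhawan, Mao and Wein [6]. Our starting observation is that a dense latent position graph can contain such sparse instances near the zeros of its kernel. We show that these instances can be located from one contaminated graph at an arbitrarily small cost in the exponent. We also show that, below $\sqrt n$, low-degree polynomials cannot improve the exponent by combining different locations and scales.

For inhomogeneous graphs, Bogerd, Castro and van der Hofstad [7] asked how inhomogeneity affects the computational complexity of planted clique and planted dense subgraph problems. Our theorems address this question for dense Hölder kernels. Statistical limits were studied in [8] using exhaustive scan tests. Efficient algorithms are known for cliques in scale-free graphs [9], for planted cliques in random geometric graphs [10], and for nearly linear cliques planted in graphs subject only to a degree bound [11].

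**Notation:** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. An event holds with high probability (w.h.p.) if its probability tends to $1$. Implicit constants may depend on the model and on fixed tuning parameters, but not on $n$.

## 2 Pseudo-clique detection in RDPGs and latent position graphs

We use a model that contains both pseudo-cliques and true cliques.

**Definition 1** (Planted latent position graph). Let $F$ be a Borel probability measure on a compact metric space $\Omega$. Let $p,b:\Omega^2\to[0,1]$ be symmetric, with $p+b\le1$. Fix $a\in(0,1)$, and put $\alpha=\lfloor n^a\rfloor$ and $\rho=\alpha/n$. Draw $\mathbf X=(X_1,\dots,X_n)$ i.i.d. from $F$, and write $p_{ij}=p(X_i,X_j)$ and $b_{ij}=b(X_i,X_j)$.

Under $\mathbb P_0$, let $\mathcal C=\emptyset$. Under $\mathbb P_1$, each vertex joins $\mathcal C$ with probability $\rho$, independently of everything else. Given $\mathbf X$ and $\mathcal C$, the observed adjacency matrix $\mathbf A$ has independent entries

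$$
A_{ij}\sim\text{Bernoulli}\big(p_{ij}+b_{ij}\mathbf 1\{i,j\in\mathcal C\}\big),\qquad i<j.
$$

The pseudo-clique of [4] is the case where $\Omega$ lies in the unit ball of $\mathbb R^d$ and

$$
p(x,y)=\langle x,y\rangle\ge0,\qquad b(x,y)=v(x)v(y),\qquad v(x)=\sqrt{1-\|x\|^2}.
$$

A true clique is the case $b=1-p$.

**Assumption 1.**

i. The kernels $p$ and $b$ are $1$-Lipschitz in each argument, and $b\not\equiv0$.

ii. There are $c_F>0$ and $M\ge1$ such that every ball in $\Omega$ of radius $h\le1$ has $F$-mass at least $c_Fh^M$.

Hölder kernels are covered. Indeed, replacing the metric by a constant multiple of a power of itself makes them $1$-Lipschitz, and changes only $c_F$ and $M$. For the RDPG pseudo-clique, we therefore need only condition ii for Euclidean balls and a support that is not contained in the unit sphere. Hölder graphons on $[0,1]$ satisfy condition ii automatically.

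**Definition 2** (Threshold exponents). Let
$$\psi(r)=\max\{b(x,y):p(x,y)\le r\},$$
with $\max\emptyset=0$ and $\log0=-\infty$. Define

$$
\theta_-=\min\Big\{\frac12,\ \liminf_{r\downarrow0}\frac{\log\psi(r)}{\log r}\Big\},\qquad
\theta_+=\min\Big\{\frac12,\ \limsup_{r\downarrow0}\frac{\log\psi(r)}{\log r}\Big\}.
$$

When they agree, we denote the common value by $\theta$.

**Remark 1.** If $\Omega$, $p$ and $b$ are semialgebraic, then so is $\psi$, by the Tarski–Seidenberg theorem. As $r\downarrow0$, a semialgebraic function is either eventually zero or asymptotic to $cr^\lambda$, with $c\neq0$ and $\lambda$ rational [12]. Hence $\theta$ exists, is rational, and is the largest $t\le1/2$ for which the Łojasiewicz inequality $b\le Kp^t$ holds. This gives Eq. (1). By compactness, $\theta=0$ exactly when some pair has $p=0<b$. For a pseudo-clique, this says that the support contains orthogonal vectors $x,y$ with $\|x\|,\|y\|<1$.

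### 2.1 Pseudo-clique detection via rare-edge search

Suppose that some pair of positions has $p\approx r$ and $b\approx r^t$, and take $r=n^{-1/s}$ for a large integer $s$. In the null graph, $s$ vertices have on average at most $nr^s=1$ common neighbor along pairs of probability at most $r$. In the planted graph, suitably placed planted vertices have at least about $\alpha r^M r^{ts}=n^{a-t-M/s}$ such neighbors. The factor $r^M$ is the cost of restricting to small balls, and its exponent vanishes as $s$ grows.

To use this idea we must identify the rare pairs from the graph itself. Step 1 below adapts the neighborhood smoothing of Zhang, Levina and Zhu [13]. Step 2 counts common neighbors, in the spirit of [5]. Step 3 is needed only above $\sqrt n$, and is a version of the sparse PCA relaxation of [14].

**Definition 3** (Rare-edge search). The inputs are $\mathbf A$, $a$, $M$ and a parameter $\epsilon>0$. Set

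$$
\gamma=\epsilon/4,\qquad s=\lceil 3M(M+3)/\gamma\rceil,\qquad r=n^{-1/s},\qquad m=\lceil n^{1-\gamma}\rceil .
$$

Split $[n]$ into four fixed blocks $Q,R,V,W$, each of size within one of $n/4$.

1. *Estimate the background.* For distinct $i,u\notin Q$, let $\Gamma_{iu}=|Q|^{-1}\sum_{l\in Q}A_{il}A_{ul}$. For $i\in V\cup W$, let $\mathcal N_i$ consist of the $m$ vertices $u\in R$ with the smallest values of
$$\Delta(i,u)=\max_{z\in R\setminus\{u\}}|\Gamma_{iz}-\Gamma_{uz}|,$$
breaking ties by index. For $i<j$ in $V\cup W$, set $\hat p_{ij}=\hat p_{ji}=m^{-1}\sum_{u\in\mathcal N_i}A_{uj}$.

2. *Search.* Call an edge $ij$ inside $V$ *rare* if $\hat p_{ij}\le3r/4$. For each $s$-subset $S\subset V$, find the set $T(S)$ of vertices joined to all of $S$ by rare edges. If a largest such set has at least $n^\gamma$ vertices, let the *seed* $\pi\in\mathbb R^V$ be the uniform distribution on it.

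3. *Relax.* If there is no seed yet and $a\ge1/2+\gamma$, let $\mathbf E=(A_{ij}-\hat p_{ij})_{i,j\in V}$, with zero diagonal. Maximize $\langle\mathbf E,\mathbf Z\rangle$, to additive error $1$, over
$$\mathbf Z\succeq0,\qquad Z_{jj}\le1,\qquad \operatorname{tr}\mathbf Z\le\alpha,\qquad \textstyle\sum_{i,j}|Z_{ij}|\le\alpha^2.$$
If the value found is at least $r\alpha^2$, let the seed be $\pi_j=Z_{jj}/\alpha$.

4. *Vote.* If there is a seed, select every $i\in W$ with $\sum_{j\in V}\pi_j(A_{ij}-\hat p_{ij})\ge r^2$.

Run these steps for the four cyclic orderings of the blocks. Reject $\mathbb P_0$ if any run finds a seed, and let $\widehat{\mathcal C}$ be the set of all selected vertices.

The strength of a position is measured by $w(x)=\max_y b(x,y)$. Our first result is proven in Appendix 5.1.

**Theorem 1.** *Suppose Assumption 1 holds and $\theta_+<a<1$. Fix $0<\epsilon\le\min\{a-\theta_+,1-a\}$. Rare-edge search runs in time $n^{s+O(1)}$, where $s=O(M^2/\epsilon)$, and the following hold w.h.p.*

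i. *Under $\mathbb P_0$, it does not reject, and $\widehat{\mathcal C}=\emptyset$.*

ii. *Under $\mathbb P_1$, it rejects, and $\widehat{\mathcal C}\subseteq\mathcal C$.*

iii. *If also $b(x,y)\ge c_0w(x)w(y)$ on $\Omega^2$ for some $c_0>0$, then under $\mathbb P_1$,*
$$\widehat{\mathcal C}\supseteq\{i\in\mathcal C: w(X_i)\ge n^{-1/(2s)}\}.$$

For a pseudo-clique, $w=v\cdot\max v$, so part iii applies with $c_0=1$. Recovery is exact if the support avoids the unit sphere. If the sphere has $F$-measure zero, then there are no false positives and only a vanishing fraction of $\mathcal C$ is missed. The procedure uses no clean graph, and it depends on $F$, $p$ and $b$ only through the choice of $\epsilon$ and $M$.

### 2.2 Detection via low-degree polynomials

Low-degree polynomials are a standard proxy for efficient tests [15]. We use the notion of separation from [16], and we reveal the latent positions to the statistician.

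**Definition 4** (Separation). Fix $\mathbf X$, and let $\mathbb E_k$ and $\operatorname{sd}_k$ be the mean and standard deviation under $\mathbb P_k(\,\cdot\mid\mathbf X)$. Let $f$ be a polynomial in the entries of $\mathbf A$, whose coefficients may depend on $\mathbf X$. Its separation is

$$
\operatorname{sep}(f)=\frac{|\mathbb E_1f-\mathbb E_0f|}{\operatorname{sd}_0(f)+\operatorname{sd}_1(f)},\qquad\text{with }0/0=0 .
$$

Let $\operatorname{Sep}_D(\mathbf X)$ be the supremum of $\operatorname{sep}(f)$ over all $f$ of degree at most $D$.

If $\operatorname{sep}(f)\to\infty$, then thresholding $f$ gives a test with vanishing error. The next result, proven in Appendix 5.2, shows that $\theta$ is exactly the low-degree threshold whenever it exists.

**Theorem 2.** *Suppose Assumption 1 holds.*

i. *If $a<\theta_-$ and $D=o(\log^2n)$, there is $c>0$ such that $\operatorname{Sep}_D(\mathbf X)\le n^{-c}$ for all large $n$ and every $\mathbf X\in\Omega^n$.*

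ii. *If $\theta_+<a<1$ and $s$ is as in Theorem 1, then $\operatorname{Sep}_{4s^2}(\mathbf X)\to\infty$ in probability.*

**Remark 2.** Given $\mathbf X$, independent clean graphs are independent of $(\mathbf A,\mathcal C)$. Part i therefore still holds when $f$ depends arbitrarily on any number of them. Thus, when $\theta$ exists, clean data cannot push the low-degree exponent below the one that Theorem 1 attains from a single graph.

**Remark 3.** The obstruction in part i is not statistical. Given $\mathbf X$, scan all sets $S$ of $\ell=\lceil K\log n\rceil$ vertices for the largest value of $\sum_{i<j\in S}(A_{ij}-p_{ij})$. Let $\bar b=\mathbb E\,b(X_1,X_2)>0$. For any $a>0$, the first $\ell$ planted vertices give $(\bar b+o(1))\binom\ell2$ w.h.p. Under $\mathbb P_0$, Hoeffding's inequality bounds the probability that any set reaches half of this value by $n^\ell e^{-c\ell^2}$, which vanishes for large $K$.

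When $\theta=0$, our procedures inspect $O(1/a)$ vertices at a time and use degree $O(1/a^2)$ as $a\downarrow0$. Under a mild tail condition, this degree is necessary. The proof is in Appendix 5.3.

**Theorem 3.** *Suppose $\mathbb P(p(X_1,X_2)\le u)\le Ku^\mu$ for all $u>0$, where $K,\mu>0$. If $a<1/2$ and $D$ is a fixed integer with $\sqrt D<\mu(1-2a)/(3a)$, then $\operatorname{Sep}_D(\mathbf X)\to0$ in probability.*

For some kernels, hardness extends conditionally to all efficient tests. The *planted clique conjecture at density $q$* states the following (see, e.g., [17]). For each $a<1/2$, no randomized polynomial-time test has vanishing error when $p\equiv q$ and $b\equiv1-q$. The next result is proven in Appendix 5.4.

**Theorem 4.** *Suppose $b\le Kp$ on $\Omega^2$ for some $K>0$, and suppose the array $(p_{ij},b_{ij})$ can be sampled to accuracy $n^{-3}$ in polynomial time. If $a<1/2$, the planted clique conjecture at density $1/(K+1)$ implies that no polynomial-time test distinguishes $\mathbb P_0$ from $\mathbb P_1$ with vanishing error, even given the sampled array.*

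## 3 Examples

Every Dirichlet law satisfies Assumption 1.ii. To see this, note that the ball of radius $h$ about a point $x$ of the simplex in $\mathbb R^d$ contains $(1-h/2)x+(h/2)y$ for all $y$ in the simplex with $\min_i y_i\ge1/(2d)$. The volume of this set and the density on it are both bounded below by constant multiples of powers of $h$. Coordinate projections and finite mixtures inherit the condition.

### 3.1 The simulation models of Qi and Lyzinski

In [4], each latent position consists of the first two coordinates of a Dirichlet$(1,1,1)$ vector, or of a draw from a Dirichlet mixture. The support contains the origin, where $p=0$ and $b=1$. Hence $\theta=0$. By Theorem 1, for every $a\in(0,1)$, a pseudo-clique of size $n^a$ can be detected and almost exactly recovered from one graph in polynomial time.

In the Dirichlet$(1,1,1)$ case, $\langle X_1,X_2\rangle\le u$ forces one of the two first coordinates to be at most $\sqrt u$. This has probability at most $4\sqrt u$, so Theorem 3 applies with $\mu=1/2$. Together with Theorem 2.ii, it shows that the least degree needed for separation is $\Theta(a^{-2})$ as $a\downarrow0$.

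### 3.2 Intermediate exponents

Fix $t\in(0,1/2]$. Draw $u$ uniformly from $[0,1/4]$, and let the latent position be $(1-u,u^{1/t})$ or $(u^{1/t},1-u)$ with equal probability. Both curves are Lipschitz in $u$, so the mass condition holds. On each curve, $u\le v^2\le2u$.

Two points on the same curve have $p\ge9/16$. For points on different curves, with parameters $u$ and $u'$,
$$\tfrac34\max(u,u')^{1/t}\le p\le2\max(u,u')^{1/t},\qquad \sqrt{uu'}\le b\le2\sqrt{uu'}.$$
Hence $\psi(r)=\Theta(r^t)$ and $\theta=t$. Together with Section 3.1, this shows that every exponent in $[0,1/2]$ occurs for pseudo-cliques in dimension two. The support is semialgebraic when $t$ is rational.

### 3.3 True cliques

Let $b=1-p$, and suppose Assumption 1 holds. For small $r$, we have $\psi(r)=1$ if $p$ has a zero, and $\psi(r)=0$ otherwise. Therefore

$$
\theta=\begin{cases}0&\text{if }\min p=0,\\ 1/2&\text{if }\min p>0.\end{cases}
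$$

A single zero of a Hölder graphon thus makes planted cliques of size $n^a$ detectable in polynomial time for every $a\in(0,1)$. If there is no zero, then $b\le p/\min p$, and Theorem 4 applies to efficiently samplable models.

### 3.4 Mixed membership models

Let $F$ be uniform on the probability simplex in $\mathbb R^d$, where $d\ge2$. True cliques have $\theta=0$, since distinct corners are orthogonal. For pseudo-cliques, $v(x)^2=2\sum_{i<j}x_ix_j$, and the answer depends on $d$.

- For $d=2$, we have $b=2\sqrt{x_1y_1x_2y_2}\le p$. So $\theta=1/2$, and Theorem 4 applies at the standard density $1/2$.
- For $d=3$, any two pairs of indices intersect. Each of the nine products $x_ix_jy_ky_l$ in $b^2/4$ is therefore at most $p$. So $b\le6\sqrt p$ and $\theta=1/2$.
- For $d\ge4$, the positions $(\frac12,\frac12,0,0,\dots)$ and $(0,0,\frac12,\frac12,\dots)$ have $p=0$ and $b=1/2$. So $\theta=0$.

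The experiments in [4] found pseudo-cliques harder to localize than true cliques. For $d=2,3$, the two detection problems have different low-degree exponents, $1/2$ and $0$.

## 4 Conclusion

Under Assumption 1, and whenever $\theta$ exists, the low-degree threshold for a randomly placed pseudo-clique is set by how fast the planted increment vanishes near the zeros of the background kernel. A polynomial-time algorithm reaches this exponent from one graph, and revealing the latent positions does not lower it.

Several questions remain. Outside the setting of Theorem 4, our hardness results concern low-degree polynomials only. We do not settle the interval $[\theta_-,\theta_+]$, which can have positive length for oscillating kernels. The running time has a large exponent, and it would be useful to know how much of the gain below $\sqrt n$ a practical embedding method can retain. Finally, if both kernels are scaled by a polynomially small factor, the cost of restricting to small balls need not be negligible, and we expect the threshold to depend on more than the support.

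## 5 Appendix

This appendix contains the proofs of Theorems 1–4. Throughout, $n$ is sufficiently large.

### 5.1 Proof of Theorem 1

It suffices to analyze one of the four runs. Since $\epsilon\le\min\{a,1-a\}$ and $M\ge1$, the parameters satisfy

$$
\gamma\le\tfrac18,\qquad \rho\le n^{-4\gamma},\qquad r^3\ge n^{-\gamma/(M(M+3))}\ge n^{-\gamma/4},\qquad r^M\ge n^{-\gamma/12}. \tag{2}
$$

Step 2 takes time $n^{s+O(1)}$, and the other steps take time $n^{O(1)}$. We first bound the error of $\hat p$. We then show that, w.h.p., no seed is found under $\mathbb P_0$, while under $\mathbb P_1$ a seed is found and satisfies

$$
\pi\ge0,\qquad \sum_j\pi_j\le1,\qquad \max_j\pi_j\le n^{-\gamma},\qquad \sum_{j\in\mathcal C\cap V}\pi_j\,w(X_j)\ge r/2. \tag{3}
$$

#### 5.1.1 Estimating the background

**Lemma 1.** *Under either hypothesis, w.h.p. $|\hat p_{ij}-p_{ij}|\le r^3$ for all distinct $i,j\in V\cup W$.*

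*Proof.* Write $p_i=p(X_i,\cdot)$, and let $\langle\cdot,\cdot\rangle_F$ be the inner product of $L^2(F)$. Put $h=(16n^{-\gamma}/c_F)^{1/M}$. The following three events hold w.h.p.

(a) For every $i\in[n]$, at least $m$ vertices of $R\setminus\{i\}$ have positions within distance $h$ of $X_i$. Indeed, given $X_i$, this count is binomial with mean at least $3m$, so Chernoff's inequality and a union bound apply.

(b) For all distinct $i,u\notin Q$, we have $|\Gamma_{iu}-\langle p_i,p_u\rangle_F|\le h$. Indeed, given the positions and memberships of $i$ and $u$, the products $A_{il}A_{ul}$ are i.i.d. Their mean is within $\rho$ of $\langle p_i,p_u\rangle_F$, because $l\notin\mathcal C$ with probability at least $1-\rho$. Hoeffding's inequality gives a uniform error of $\rho+O(\sqrt{\log n/n})\le h$.

(c) $|\mathcal C|\le2\alpha$.

Fix $i\in V\cup W$. If $u\in R$ and $X_u$ is within $h$ of $X_i$, then $\|p_i-p_u\|_\infty\le h$, so $\Delta(i,u)\le3h$ by (b). By (a), every $u\in\mathcal N_i$ therefore has $\Delta(i,u)\le3h$.

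Fix $u\in\mathcal N_i$ and let $f=p_i-p_u$. By (b), $|\langle f,p_z\rangle_F|\le5h$ for all $z\in R\setminus\{u\}$. By (a), there are $z,z'\in R\setminus\{u\}$ with positions within $h$ of $X_i$ and $X_u$, respectively. Since $|f|\le1$,

$$
\langle f,f\rangle_F=\langle f,p_i\rangle_F-\langle f,p_u\rangle_F\le|\langle f,p_z\rangle_F|+|\langle f,p_{z'}\rangle_F|+2h\le12h .
$$

Let $\tau=\|f\|_\infty$. As $f$ is $2$-Lipschitz, $|f|\ge\tau/2$ on a ball of radius $\tau/4$. Hence $c_F(\tau/4)^M\tau^2/4\le12h$, and Eq. (2) gives
$$\tau=O\big(n^{-\gamma/(M(M+2))}\big)=o(r^3).$$

Finally, condition on $\mathbf X$, $\mathcal C$ and all edges meeting $Q$. This determines every $\mathcal N_i$, and leaves the edges between $R$ and $V\cup W$ independent with their original means. The conditional mean of $\hat p_{ij}$ differs from $p_{ij}$ by at most $o(r^3)+|\mathcal C|/m$, and $|\mathcal C|/m\le2n^{-3\gamma}=o(r^3)$. By Hoeffding's inequality, all fluctuations are w.h.p. $O(\sqrt{\log n/m})=o(r^3)$. ∎

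#### 5.1.2 Seeds found by the search

Call a vertex $j$ *weak* if $j\notin\mathcal C$ or $w(X_j)<r$. If $j$ is weak and $p_{ij}\le r$, then the edge $ij$ has probability at most $2r$, given $\mathbf X$ and $\mathcal C$.

For a fixed $s$-set $S$, count the weak $j\notin S$ such that $p_{ij}\le r$ and $A_{ij}=1$ for all $i\in S$. Given $\mathbf X$ and $\mathcal C$, this is a sum of independent indicators with mean at most $n(2r)^s=2^s$. It exceeds $\log n$ with probability at most $(e2^s/\log n)^{\log n}$, which is smaller than every negative power of $n$. So w.h.p. the count is at most $\log n$ for all $S$.

By Lemma 1, w.h.p. every rare edge has $p_{ij}\le r$. Thus every $T(S)$ contains at most $\log n$ weak vertices. Under $\mathbb P_0$ all vertices are weak, so Step 2 finds no seed. Under $\mathbb P_1$, any seed that it finds satisfies Eq. (3).

#### 5.1.3 Success of the search when $\theta_+<1/2$

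Put $t=\theta_++\gamma$ and $\beta=r^t/8$. Then
$$t\le a-3\gamma,\qquad \beta\ge r,\qquad \beta^s=8^{-s}n^{-t}.$$
By the definition of $\theta_+$, we have $\psi(r/4)\ge(r/4)^t\ge r^t/4$. Choose $x_0,y_0$ with $p(x_0,y_0)\le r/4$ and $b(x_0,y_0)\ge r^t/4$. Let $B_1$ and $B_2$ be the balls of radius $r/16$ about them. Assumption 1 and Eq. (2) give

$$
p\le r/2\ \text{ and }\ b\ge\beta\ \text{ on }B_1\times B_2,\qquad F(B_1),\,F(B_2)\ge c\,n^{-\gamma/12}. \tag{4}
$$

Under $\mathbb P_1$, each ball w.h.p. contains the positions of at least $n^{a-\gamma}$ vertices of $\mathcal C\cap V$. Let $S$ consist of the first $s$ such vertices in $B_1$. Given $\mathbf X$ and $\mathcal C$, each such vertex in $B_2$ that is not in $S$ is adjacent to all of $S$ with probability at least $\beta^s$, independently of the others.

The expected number of these common neighbors is at least $c'n^{a-\gamma-t}\ge c'n^{2\gamma}$, so w.h.p. there are at least $n^\gamma$. By Eq. (4) and Lemma 1, all the edges involved are rare. Hence Step 2 finds a seed.

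#### 5.1.4 The relaxation

Suppose $a\ge1/2+\gamma$. This holds in particular when $\theta_+=1/2$. Let $U=\mathcal C\cap V$, so that $|U|\le\alpha$ w.h.p. Let $\mathbf B$ have entries $b_{ij}$ for distinct $i,j\in U$, and zeros elsewhere.

The restriction of $\mathbf A-\mathbb E[\mathbf A\mid\mathbf X,\mathcal C]$ to $V$ has conditionally independent, centered, bounded entries above the diagonal. Its spectral norm is therefore $O(\sqrt n)$ w.h.p. [18, Corollary 4.4.8]. By Lemma 1 and Eq. (2), every feasible $\mathbf Z$ satisfies

$$
|\langle\mathbf E-\mathbf B,\mathbf Z\rangle|\le O(\alpha\sqrt n)+r^3\alpha^2=o(r\alpha^2). \tag{5}
$$

Under $\mathbb P_0$ we have $\mathbf B=0$, so Step 3 finds no seed.

Under $\mathbb P_1$, the matrix $\mathbf 1_U\mathbf 1_U^\top$ is feasible. By the law of large numbers for U-statistics, its inner product with $\mathbf B$ is $(\bar b/16+o(1))\alpha^2$ w.h.p. Here $\bar b=\mathbb E\,b(X_1,X_2)$ is positive by Assumption 1. So Step 3, if reached, finds a seed.

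It remains to check Eq. (3) for this seed. We have $b_{ij}\le\sqrt{w(X_i)w(X_j)}$ and $|Z_{ij}|\le\sqrt{Z_{ii}Z_{jj}}$. By Eq. (5) and the Cauchy–Schwarz inequality,

$$
\frac{r\alpha^2}{2}\le\langle\mathbf B,\mathbf Z\rangle\le\Big(\sum_{j\in U}\sqrt{w(X_j)Z_{jj}}\Big)^2\le\alpha^2\sum_{j\in U}\pi_jw(X_j).
$$

The other parts of Eq. (3) follow from feasibility.

#### 5.1.5 The vote

The seed does not depend on the edges between $V$ and $W$, and $\sum_j\pi_j^2\le n^{-\gamma}$. Apply Hoeffding's inequality conditionally on $\mathbf X$, $\mathcal C$ and $\pi$, and then use Lemma 1. Since $n^{-\gamma/2}\sqrt{\log n}=o(r^3)$, w.h.p. we have, uniformly in $i\in W$,

$$
\sum_{j\in V}\pi_j(A_{ij}-\hat p_{ij})=\mathbf 1\{i\in\mathcal C\}\sum_{j\in\mathcal C\cap V}\pi_jb_{ij}+O(r^3).
$$

For $i\notin\mathcal C$ this is less than $r^2$, so $i$ is not selected. Under the hypothesis of part iii, if $i\in\mathcal C$ and $w(X_i)\ge\sqrt r$, then Eq. (3) bounds the sum below by $c_0r^{3/2}/2-O(r^3)\ge r^2$. So $i$ is selected. Every block plays the role of $W$ once, which completes the proof. ∎

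### 5.2 Proof of Theorem 2

Fix $\mathbf X$. We index pairs of vertices by $e$, identify a graph $H$ with its edge set, and write $\nu(H)$ for the number of vertices that it covers. Let $\mathcal H$ be the family of graphs on $[n]$ with between $1$ and $D$ edges. Put
$$g_e=\frac{b_e}{1-p_e}\in[0,1],\qquad g_H=\prod_{e\in H}g_e,$$
with $g_e=0$ if $p_e=1$.

Under $\mathbb P_1$, we can generate $\mathbf A$ as the union of a null graph and an independent graph $G$. The graph $G$ contains each pair $e\subseteq\mathcal C$ independently with probability $g_e$, and no other pair. Thus $\mathbb P_1(H\subseteq G)=\rho^{\nu(H)}g_H$.

#### 5.2.1 A truncation bound

As in [6], we condition away unlikely planted subgraphs. Our event concerns only the added graph $G$, so the simple Fourier coefficients of the union model (cf. [19]) remain available.

**Lemma 2.** *Let $\mathcal B\subseteq\mathcal H$ include every $H\in\mathcal H$ that has an edge with $p_e=0$. Set*

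$$
\delta_1=\mathbb P_1(G\text{ contains a member of }\mathcal B),\qquad
\delta_2=\sum_{H\in\mathcal H\setminus\mathcal B}\rho^{2\nu(H)}\prod_{e\in H}\frac{g_e^2}{p_e}.
$$

*If $\delta_1\le1/2$, then $\operatorname{Sep}_D(\mathbf X)\le\sqrt{2\delta_1}+2\sqrt{\delta_2}$.*

*Proof.* Let $f$ have degree at most $D$, and let $\mathcal E$ be the event that $G$ contains no member of $\mathcal B$. Then

$$
|\mathbb E_1[f\mid\mathcal E]-\mathbb E_1f|=\frac{|\operatorname{Cov}_1(f,\mathbf 1_{\mathcal E})|}{1-\delta_1}\le\sqrt{2\delta_1}\,\operatorname{sd}_1(f).
$$

Under both $\mathbb P_0$ and $\mathbb P_1(\cdot\mid\mathcal E)$, we have $A_e=p_e$ almost surely whenever $p_e\in\{0,1\}$. Substitute these values into $f$. Expand the result in the $\mathbb P_0$-orthonormal basis
$$\phi_H=\prod_{e\in H}\frac{A_e-p_e}{\sqrt{p_e(1-p_e)}},$$
where $H$ ranges over sets of at most $D$ of the remaining pairs. The squares of the coefficients with $H\ne\emptyset$ sum to $\operatorname{sd}_0(f)^2$.

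Given $G$, the entries $A_e$ with $e\notin G$ are independent and have their null laws. Therefore
$$\mathbb E_1[\phi_H\mid G]=\mathbf 1\{H\subseteq G\}\prod_{e\in H}\sqrt{\frac{1-p_e}{p_e}}.$$
So $\mathbb E_1[\phi_H\mid\mathcal E]$ vanishes for $H\in\mathcal B$. For other nonempty $H$, it lies between $0$ and $2\rho^{\nu(H)}\prod_{e\in H}g_e/\sqrt{p_e}$. The Cauchy–Schwarz inequality now gives
$$|\mathbb E_1[f\mid\mathcal E]-\mathbb E_0f|\le2\sqrt{\delta_2}\,\operatorname{sd}_0(f).$$
Adding the two bounds proves the lemma. ∎

#### 5.2.2 Proof of part i

We first count graphs on a given set of $\nu$ vertices. For $K\ge1$ and $z=\min\{1,\sqrt D/\nu\}$,

$$
\sum_{j\le D}\binom{\binom\nu2}{j}K^j\le z^{-D}(1+Kz)^{\nu^2/2}\le\exp\big(2K\nu\sqrt D\big). \tag{6}
$$

The last step uses $D\log(1/z)\le\nu\sqrt D$ and $z\nu^2\le\nu\sqrt D$. For fixed $K$ and $D=o(\log^2n)$, the right side is $n^{o(1)\nu}$, uniformly in $\nu$.

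Choose $a<a'<t<\theta_-$. Then $\psi(u)\le u^t$ for all small $u>0$. Since $b\le1$, it follows that $b\le K_0p^t$ on $\Omega^2$ for some $K_0\ge1$. Considering $p_e\le1/2$ and $p_e>1/2$ separately gives $g_e\le2K_0p_e^t$. With $K=(2K_0)^{1/t}$, we obtain

$$
\frac{g_e^2}{p_e}\le K\,g_e^{\,2-1/t}\qquad\text{whenever }g_e>0. \tag{7}
$$

The edges of a subgraph may lie at many different scales, so we truncate by the product of their probabilities:
$$\mathcal B=\{H\in\mathcal H: g_H<n^{-a'\nu(H)}\}.$$
This family is admissible in Lemma 2, because $p_e=0$ implies $g_e=0$. A union bound and Eq. (6) give

$$
\delta_1\le\sum_{\nu\ge2}\big(n\rho\,n^{-a'+o(1)}\big)^\nu\le\sum_{\nu\ge2}n^{(a-a'+o(1))\nu}.
$$

For $H\notin\mathcal B$, Eq. (7) and $2-1/t<0$ give
$$\prod_{e\in H}\frac{g_e^2}{p_e}\le K^{|H|}\,n^{a'(1/t-2)\nu(H)}.$$
Using Eq. (6) and $n\rho^2\le n^{2a'-1}$, we conclude that

$$
\delta_2\le\sum_{\nu\ge2}\big(n\rho^2\,n^{a'(1/t-2)+o(1)}\big)^\nu\le\sum_{\nu\ge2}n^{(a'/t-1+o(1))\nu}.
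$$

Both $\delta_1$ and $\delta_2$ are polynomially small, uniformly in $\mathbf X$. Lemma 2 finishes the proof. ∎

#### 5.2.3 Proof of part ii

If $\theta_+=1/2$, then $a>1/2$, and we take $f=\sum_e(A_e-p_e)$. We have $\mathbb E_0f=0$, and $\mathbb E_1f=\rho^2\sum_eb_e=\Theta(\alpha^2)$ w.h.p. over $\mathbf X$. Conditioning on $\mathcal C$ shows that both variances are $O(n^2+\alpha^3)=o(\alpha^4)$, as required.

Now suppose $\theta_+<1/2$, and take $t,\beta,B_1,B_2$ from Section 5.1.3. By Eq. (4), w.h.p. over $\mathbf X$ there are disjoint sets $I_1,I_2$ of $N=\lceil n^{1-\gamma}\rceil$ vertices each, with positions in $B_1$ and $B_2$ respectively. For pairs $e$ between them, put $Y_e=(A_e-p_e)/b_e$. Given $\mathcal C$, these variables are independent. Since $2p_e\le r\le\beta\le b_e$,

$$
\mathbb E[Y_e\mid\mathcal C]=\mathbf 1\{e\subseteq\mathcal C\},\qquad
\mathbb E[Y_e^2\mid\mathcal C]\le\begin{cases}2/\beta,&e\subseteq\mathcal C,\\ r/\beta^2,&e\not\subseteq\mathcal C.\end{cases}
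$$

Let $Y_H=\prod_{e\in H}Y_e$ and $f=\sum_HY_H$. The sum is over complete bipartite graphs with $2s$ vertices in each of $I_1$ and $I_2$. Then $f$ has degree $4s^2$, and
$$\mathbb E_0f=0,\qquad \mathbb E_1f=\Theta\big((N\rho)^{4s}\big).$$

Vertex-disjoint terms are independent. Suppose that $H$ and $H'$ share $j\ge1$ vertices, and hence at most $sj$ edges. Let $J$ be the set of vertices of $H\cup H'$ outside $\mathcal C$. The conditional mean of $Y_HY_{H'}$ vanishes unless every edge of $H\cup H'$ that meets $J$ is shared. In that case, at least $s|J|$ shared edges meet $J$, because all degrees are at least $2s$. Thus

$$
0\le\mathbb E[Y_HY_{H'}\mid\mathcal C]\le\Big(\frac2\beta\Big)^{sj}\Big(\frac r\beta\Big)^{s|J|}=O\big(n^{tj}n^{(t-1)|J|}\big)=O\big(n^{tj}\rho^{|J|}\big). \tag{8}
$$

Under $\mathbb P_1$, each of the $O(1)$ possible sets $J$ has probability at most $\rho^{8s-j-|J|}$. There are $O(N^{8s-j})$ pairs $(H,H')$ that share $j$ vertices. Therefore

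$$
\frac{\operatorname{Var}_1f}{(\mathbb E_1f)^2}=O\Big(\sum_{j=1}^{4s}\Big(\frac{n^t}{N\rho}\Big)^j\Big)=O(n^{-2\gamma}).
$$

Under $\mathbb P_0$, only $H=H'$ contributes. Eq. (8) with $j=|J|=4s$ gives $\operatorname{Var}_0f=O((N\rho\,n^t)^{4s})$, which is also $o((\mathbb E_1f)^2)$. Hence $\operatorname{sep}(f)\to\infty$. ∎

### 5.3 Proof of Theorem 3

Apply Lemma 2, with $\mathcal B$ the family of $H\in\mathcal H$ that have an edge with $p_e\le n^{-3a/\mu}$. Then
$$\delta_1\le\rho^2\,\big|\{e:p_e\le n^{-3a/\mu}\}\big|.$$
The mean of the right side over $\mathbf X$ is at most $K\alpha^2n^{-3a}\le Kn^{-a}$. So $\delta_1\to0$ in probability.

A graph in $\mathcal H$ on $\nu$ vertices has at most $\min\{D,\nu^2\}\le\nu\sqrt D$ edges. Since $D$ is fixed,

$$
\delta_2=O\Big(\sum_{\nu=2}^{2D}n^{(2a-1+3a\sqrt D/\mu)\nu}\Big)=o(1),
$$

where the last step uses the hypothesis on $D$. ∎

### 5.4 Proof of Theorem 4

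Take a planted clique instance at density $q=1/(K+1)$, and independently sample the array $(p_e,b_e)$. Replace each edge $e$ of the instance by an independent Bernoulli$(p_e+b_e)$ variable. Replace each non-edge by an independent Bernoulli$(p_e-b_e/K)$ variable. Both parameters lie in $[0,1]$.

A pair inside the clique becomes an edge with probability $p_e+b_e$. Any other pair becomes an edge with probability
$$q(p_e+b_e)+(1-q)(p_e-b_e/K)=p_e.$$
Given the array and the clique, all pairs are independent. The two planted clique hypotheses are thus mapped to $\mathbb P_0$ and $\mathbb P_1$, and rounding adds $O(1/n)$ in total variation. A polynomial-time test with vanishing error would therefore contradict the conjecture. ∎
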